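# Minimax Learning Rates for Distribution Regression from One Private Bit per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed algorithms for two-stage distribution regression are motivated by privacy and by data size, yet they keep whole bags of raw samples on one machine. This paper studies the fully distributed problem. The $n$ labels are public, while each of the $d$ samples in each bag stays with its owner under $\varepsilon$-local differential privacy. For the set kernel, with regularity index $r\in(0,1]$, capacity index $\beta\in(0,1]$, $d\ge3$, $\varepsilon\le1$ and $d\varepsilon^2\ge1$, we prove that the minimax rate over all interactive protocols, uniformly in the embedding kernel, is
$$n^{-\frac r{2r+\beta}}+(nd\varepsilon^2)^{-\frac r{2r+\beta+1}}+(nd^2\varepsilon^4)^{-\frac r{2+\beta}}.$$
The last term matters only in the hard learning scenario $r<1/2$. The rate is attained in one round, with one bit per sample, by a multi-penalty scheme. For a class that also contains the polynomial, exponential and Gaussian kernels, the one-stage optimal rate is attainable exactly when $d\varepsilon^2\gtrsim n^{1/(2r+\beta)}$, up to a factor $\log^3n$ in this threshold. In contrast, Hölder continuity of the kernel, which suffices without privacy, yields no private learning rate at all.

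## 1 Introduction

Distribution regression predicts a real output from a probability measure on a compact metric space $\widetilde X$. In the first stage, pairs $(x_i,y_i)_{i=1}^n$ are drawn independently from a meta distribution $\rho$. The measures $x_i$ are not observed. In the second stage, a bag $\{x_{i,s}\}_{s=1}^d$ of independent samples is drawn from each $x_i$, independently of $y_i$ given $x_i$. Kernel methods represent $x$ by its mean embedding
$$\mu_x=\int_{\widetilde X}\widetilde K_\xi\,dx(\xi),\qquad \widetilde K_\xi=\widetilde K(\cdot,\xi),$$
in the reproducing kernel Hilbert space (RKHS) $H$ of a kernel $\widetilde K$. They then regress with a second kernel $K$ on the embeddings [2, 3].

Yu and Ho [1] introduced a multi-penalty scheme for this problem and analysed it in the hard learning scenario, where the regression function $f_\rho$ lies outside $\mathcal H_K$. They also proposed a distributed version, with the stated aims of protecting personal data and relieving storage. That version divides the first stage among machines. Each machine still holds complete bags, and the estimator it releases has no privacy guarantee.

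In many applications the sensitive unit belongs to the second stage. In ecological inference [7], for example, a bag is a region, its label is a published outcome, and its samples are the records of individuals. This raises the question studied here: *what can be learned if the second-stage samples are never collected?* We place every sample on its own machine, so that there are $nd$ machines, and require all communication to be locally private.

In our protocol each machine sends one bit. From three disjoint parts of bag $i$, the central processor builds noisy feature vectors $Z_i,Z_i',Z_i''$. Starting from $w_1=0$, it runs the multi-penalty recursion
$$w_{i+1}=\arg\min_{\|w\|\le B}\Big\{-2\omega_i\big(y_i-\langle w_i,Z_i'\rangle\big)\langle w,Z_i\rangle+\lambda_1\|w-w_i\|^2+\lambda_2\|V_i(w-w_i)\|^2\Big\},\tag{1.1}$$
where $\|V_iw\|^2=\sum_{j\le i}\omega_j\langle w,Z_j''\rangle^2$ and the $\omega_j\in(0,1]$ are weights. The second penalty is what allows us to cover the whole hard learning scenario, including $2r+\beta<1$.

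The contributions are as follows. We bound the error of this protocol and prove a lower bound for every interactive private protocol. The two bounds give the exact rate for the set kernel and the critical bag size for the usual smooth kernels. We also show that some structure of $K$ beyond Hölder continuity is necessary. Section 3 compares these results with the literature.

## 2 Notations, assumptions and main results

Let $\widetilde K$ be a Mercer kernel with $\widetilde K(\xi,\xi)\le1$. Write $f_\rho(x)=E[y|x]$, and let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$, where $\rho_X$ is the law of $x$. Estimators are functions of $x$. For a characteristic $\widetilde K$, these are the same as functions of $\mu_x$.

Let $L_K$ be the integral operator on $L^2_{\rho_X}$ with kernel $K(\mu_x,\mu_{x'})$, and put $\mathcal N(t)=\mathrm{Tr}[L_K(L_K+t)^{-1}]$. For $r,\beta\in(0,1]$ and $M,R,\mathcal C_0>0$, the class $\mathcal P$ consists of all $\rho$ with
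$$|y|\le M,\qquad f_\rho=L_K^rg_\rho,\ \ \|g_\rho\|_\rho\le R,\qquad \mathcal N(t)\le\mathcal C_0t^{-\beta}\ \ (t>0).\tag{2.1}$$
These are the boundedness, regularity and capacity conditions of [1].

Except in Theorem 4, the kernel has the form
$$K(\mu,\mu')=\chi(\mu)\chi(\mu')\sum_{k\ge0}a_k\langle\mu,\mu'\rangle_H^k,\qquad\chi(\mu)=e^{-\gamma\|\mu\|_H^2/2},\tag{2.2}$$
with $\gamma\ge0$, $a_1>0$ and $0\le a_k\le\bar a^{k+1}/k!$ for some $\bar a$. This covers the *set kernel* $\langle\mu,\mu'\rangle$, the polynomial kernels $(1+\langle\mu,\mu'\rangle)^k$, the exponential kernel, and the Gaussian kernel $e^{-\gamma\|\mu-\mu'\|^2/2}$. Let $\ell$ be the degree of $K$ if it is a polynomial in $\langle\mu,\mu'\rangle$, and $\ell=\lceil\log(en)\rceil$ otherwise.

In a *protocol*, the machines exchange public messages over any number of rounds. A message may depend on its sender's sample and private randomness, on the labels, on shared randomness and on earlier messages. The transcript $\Pi$ consists of the messages and the shared randomness. The estimator $\hat f$ is computed from $\Pi$ and the labels.

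The protocol is *$\varepsilon$-private* if changing one sample changes the probability of every event for $\Pi$ by a factor of at most $e^\varepsilon$. By the chain rule, the law of $\Pi$ given the data then has the form
$$\prod_{i,s}\psi_{i,s}(\Pi,x_{i,s})\,d\nu(\Pi),\qquad e^{-\varepsilon}\le\psi_{i,s}\le e^\varepsilon.\tag{2.3}$$
Here $\nu$ is the law of $\Pi$ on fixed reference samples, and both $\nu$ and the $\psi_{i,s}$ may depend on the labels. Our lower bounds use only (2.3). We always take $0<\varepsilon\le1$.

Constants, including those hidden in $\lesssim$, depend only on $\gamma,(a_k),r,\beta,M,R,\mathcal C_0$. In particular they do not depend on $\widetilde X$ or $\widetilde K$. Define
$$\Lambda(n,t)=\max\Big\{n^{-\frac1{2r+\beta}},\ (nt)^{-\frac1{2r+\beta+1}},\ (nt^2)^{-\frac1{2+\beta}}\Big\},\qquad
\vartheta=\begin{cases}\beta,&r<1/2,\\ (2r+\beta-1)/2,&r\ge1/2.\end{cases}$$
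Note that $0<\vartheta\le1$. The first result is the upper bound.

**Theorem 1.** *Let $K$ satisfy (2.2), let $d\ge3$, and let $\widetilde d=d\varepsilon^2/\ell^3\ge1$. There is a one-round $\varepsilon$-private protocol, in which each machine sends at most one bit, such that*
$$\sup_{\rho\in\mathcal P}E\|\hat f-f_\rho\|_\rho^2\lesssim\Lambda(n,\widetilde d)^{2r}+\widetilde d^{\,-2r/\vartheta}.$$
*For the set kernel the last term can be omitted.*

The second result holds however many rounds and bits are used.

**Theorem 2.** *Let $K$ satisfy (2.2), and let $\mathcal C_0\ge\sum_k6^ka_k^\beta$. For all $n\ge1$ and $d\varepsilon^2\ge1$ there is a pair $(\widetilde X,\widetilde K)$ for which every $\varepsilon$-private protocol satisfies*
$$\sup_{\rho\in\mathcal P}E\|\hat f-f_\rho\|_\rho\gtrsim\Lambda(n,d\varepsilon^2)^r.$$

The pair is a Euclidean ball, of dimension depending on $(n,d,\varepsilon)$, with the linear kernel. Minimax statements therefore refer to
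$$\mathfrak R=\sup_{(\widetilde X,\widetilde K)}\ \inf_{\varepsilon\text{-private protocols}}\ \sup_{\rho\in\mathcal P}E\|\hat f-f_\rho\|_\rho.$$
The upper bounds of [1, 2, 3] are likewise uniform over bounded embedding kernels.

**Theorem 3.** *Let $K$ and $\mathcal C_0$ be as in Theorem 2, and let $d\ge3$ and $d\varepsilon^2\ge1$.*

1. *For the set kernel, $\mathfrak R\asymp\Lambda(n,d\varepsilon^2)^r$.*
2. *For every kernel (2.2), $\mathfrak R\asymp n^{-r/(2r+\beta)}$ if $d\varepsilon^2\ge\ell^3n^{1/(2r+\beta)}$. If $d\varepsilon^2=o(n^{1/(2r+\beta)})$, then $n^{r/(2r+\beta)}\mathfrak R\to\infty$.*

*Proof.* Part 1 combines Theorems 1 and 2. If $\widetilde d\ge n^{1/(2r+\beta)}$, then $\widetilde d^{-1/\vartheta}$ and all three entries of $\Lambda(n,\widetilde d)$ are at most $n^{-1/(2r+\beta)}$. If $t=o(n^{1/(2r+\beta)})$, the ratio of the second entry of $\Lambda(n,t)$ to the first tends to infinity. ∎

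For the set kernel and $t=d\varepsilon^2$, the three regimes are as follows.

| Range of $t$ | Minimax rate | Source of the lower bound |
|---|---|---|
| $t\ge n^{\frac1{2r+\beta}}$ | $n^{-\frac r{2r+\beta}}$ | noise in the labels |
| $n^{\frac{(1-2r)_+}{4r+\beta}}\le t\le n^{\frac1{2r+\beta}}$ | $(nt)^{-\frac r{2r+\beta+1}}$ | correlation of labels with embeddings |
| $1\le t\le n^{\frac{1-2r}{4r+\beta}}$, $r<1/2$ | $(nt^2)^{-\frac r{2+\beta}}$ | covariance of the embeddings |

The non-private theory asks only that $\|K_\mu-K_{\mu'}\|_K\le L\|\mu-\mu'\|_H^\alpha$. The last result shows that this condition cannot replace (2.2).

**Theorem 4.** *Let $M=R=\mathcal C_0=1$. For all $n,d,\varepsilon$ there are a finite $\widetilde X$, a characteristic $\widetilde K$, and a rank-one kernel $K$, bounded by $1$ and Hölder continuous with $\alpha=1$ and $L=3$, such that every $\varepsilon$-private protocol satisfies $\sup_{\rho\in\mathcal P}E\|\hat f-f_\rho\|_\rho\ge1/2$.*

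## 3 Related work and discussions

The benchmark $n^{-r/(2r+\beta)}$ is the one-stage rate of Caponnetto and De Vito [6]. For Lipschitz kernels and $r\ge1/2$, the analyses in [1, 2, 3] reach it with bags of size $n^{(1+2r)/(2r+\beta)}$, up to a logarithm in [2]. Bachoc et al. [5] improve this for the Gaussian kernel. Their second-stage bound contains a term $1/(\lambda d)$, which reaches the benchmark at $d=n^{(1+r)/(2r+\beta)}$. For fixed $\varepsilon$, the bags in Theorem 3 are polynomially smaller than both, although each sample is reduced to one private bit. We claim necessity of this size only under privacy.

In the hard scenario, [1] obtains the rate $n^{-r/(1+\beta)}$ with $d=n^{2/(1+\beta)}$. At that bag size and fixed $\varepsilon$, Theorem 1 gives a polynomially faster rate. Mücke [4] reaches the benchmark for $2r+\beta>1$ with bags of size $n^{(2+\beta)/(2r+\beta)}\log^2n$. In one stage, Jun, Cutkosky and Orabona [20] reach it also for $2r+\beta<1$. We follow them in combining clipping with an online-to-batch argument.

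The closest private results concern one-stage sampling. Zheng, Mou and Wang [10] treat non-interactive locally private regression, including kernel ridge regression, without minimax lower bounds. They already use random projections and products of independent private estimates. Lee, Park and Ahn [11] study private kernel learning with a trusted curator, also through random projections. We know of no earlier minimax result for distribution regression with locally private second-stage samples.

Dang, Patil and Rinaldo [12] consider Gaussian linear regression with isotropic measurement error and $r\ge1/2$. They find the same exponent $1/(2r+\beta)$ for the number of repeated measurements needed. Their noise channel is fixed, and their target is the best predictor from a noisy covariate, so their rates below the threshold differ from ours.

Several tools are borrowed.

- Lemma 1 is the hemisphere mechanism of Duchi, Jordan and Wainwright [8], reduced to one bit by shared randomness in the spirit of [9].
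- Tensor sketches of size governed by the effective dimension appear in [16]. The block argument in Proposition 2 follows [17].
- Using one replicate as an instrument for another is classical in errors-in-variables regression.
- Section 4.3 adapts the analysis of averaged stochastic gradients [18]. Section 4.4 uses the potential of the online Newton step [19].
- The Fisher information bound for a single private sample is that of [13]. The reduction of binary inputs to randomized response is from [14].
- Theorem 4 uses the inner product function, as in two-party privacy lower bounds [15].

Two steps go beyond these tools. First, the samples in a bag share a latent measure, so the usual sample-by-sample information bound does not apply directly. Proposition 3 shows that the information losses of two parts of a bag multiply, even under full interaction. This produces the factor $d^2\varepsilon^4$. Second, in the hard scenario the feature noise can far exceed the regularization level while the design has no moment equivalence. The weights and the second penalty in (1.1) handle both difficulties without a logarithmic loss.

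## 4 Analysis and estimates on learning rates

This section proves Theorem 1. Put
$$\lambda=C_1\max\{\Lambda(n,\widetilde d),\ \widetilde d^{-1/\vartheta}\},\qquad p=\lambda^{-\beta-(2r-1)_+},\qquad q=\lceil C_2\ell^2p\rceil,\qquad\lambda_1=n\lambda,$$
omitting $\widetilde d^{-1/\vartheta}$ for the set kernel. The constant $C_2$ is chosen in Proposition 2. The constant $C_1\ge1$ is chosen in Section 4.3, and no constant before that choice depends on it. We shall prove that $E\|\hat f-f_\rho\|_\rho^2\lesssim\lambda^{2r}$.

We may assume that $\lambda$ is below any fixed positive constant, since otherwise $\hat f=0$ suffices. For kernels other than the set kernel,
$$\widetilde d\ge\lambda^{-\vartheta}=\begin{cases}p,&r<1/2,\\ \sqrt p,&r\ge1/2.\end{cases}\tag{4.1}$$

### 4.1 The protocol and its noise

**Lemma 1.** *Let $v:\widetilde X\to\mathbb R^k$ satisfy $\|v\|\le2$. A group of $s$ samples from $x$, each sending one $\varepsilon$-private bit, yields an unbiased estimate $\hat m$ of $m=\int v\,dx$ such that*
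$$\|\langle e,\hat m-m\rangle\|_{L^4}\le C/(\varepsilon\sqrt s)$$
*for every unit vector $e$, with $C$ absolute.*

*Proof.* The machine holding $\xi$ has its own shared vector $g\sim N(0,I_k)$. It sends $b\in\{\pm1\}$ with
$$E[b\,|\,\xi,g]=\tfrac12\tanh(\varepsilon/2)\,\|v(\xi)\|\,\mathrm{sign}\langle g,v(\xi)\rangle.$$
This mean is at most $\tanh(\varepsilon/2)$ in modulus, so the bit is $\varepsilon$-private. The vector $\sqrt{2\pi}\,bg/\tanh(\varepsilon/2)$ has conditional mean $v(\xi)$. Its component along $e$ has modulus $O(1/\varepsilon)|\langle e,g\rangle|$. Let $\hat m$ be the average of these $s$ independent vectors and expand the fourth moment. ∎

The set $\{\widetilde K_\xi\}$ is compact in $H$. Choose a finite-rank orthogonal projection $P$ with $\sup_\xi\|\widetilde K_\xi-P\widetilde K_\xi\|\le\lambda^3$. A *Gaussian map with $k$ rows* is a matrix $G:PH\to\mathbb R^k$ with independent $N(0,1/k)$ entries. Let $[\cdot]$ denote projection onto the ball of radius $2$. Gaussian concentration gives
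$$\big\|[Gh]-Gh\big\|_{L^8}\lesssim e^{-ck}\qquad(\|h\|\le1).\tag{4.2}$$
To *measure a group with $G$* means to apply Lemma 1 with $v(\xi)=[GP\widetilde K_\xi]$.

Split each bag into three parts, and each part into $3\ell$ groups of equal size, discarding any remainder. For the set kernel use one group per part. The groups are nonempty, by $d\ge3$ for the set kernel and by (4.1) otherwise. The bound in Lemma 1 is then at most
$$\sigma=C'/(\ell\widetilde d^{1/2}),$$
with $C'$ absolute. In particular, $\mathrm{Cov}\,\hat m\preceq\sigma^2I$ and $\|\hat m-m\|_{L^4}\le\sigma\sqrt k$.

Draw independent Gaussian maps $G_1,\dots,G_\ell$ with $q$ rows, common to all bags. Each part is processed as follows.

1. For $j\le\ell$, measure one group with $G_j$, obtaining $\hat m_j$.
2. If $\gamma>0$, then for each $j\le\ell$ draw a fresh Gaussian map with $q'=\lceil\sigma^{-2}\rceil$ rows. Measure two further groups with it, and let $\hat s_j$ be the inner product of the two results.
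3. Form $Z=\hat\chi W$, where
$$\hat\chi=\sum_{k=0}^\ell\frac{(-\gamma/2)^k}{k!}\hat s_1\cdots\hat s_k,\qquad W=\bigoplus_{k=0}^\ell\sqrt{a_k}\ \hat m_1\otimes\cdots\otimes\hat m_k.$$
If $\gamma=0$, this means $\hat\chi=1$.

Every sample is used at most once, so this is a one-round, one-bit, $\varepsilon$-private protocol. The three parts of bag $i$ give vectors $Z_i,Z_i',Z_i''$ in $\mathcal E=\bigoplus_{k\le\ell}(\mathbb R^q)^{\otimes k}$. Given $x_i$ and $\mathbf G=(G_1,\dots,G_\ell)$, they are independent, identically distributed and independent of $y_i$. Let
$$u(x)=E[Z\,|\,x,\mathbf G],\qquad\Gamma(x)=\mathrm{Cov}(Z\,|\,x,\mathbf G).$$
The function $u$ is known to the central processor.

**Proposition 1.** *There is $\tau^2\asymp1/\widetilde d$ such that, for all $x$ and $\mathbf G$, we have $\|u(x)\|\lesssim1$, $\|\Gamma(x)\|\le\tau^2$, and*
$$\|\Gamma(x)\|_{HS}\le\tau^2\sqrt p\quad(r\ge1/2),\qquad\|Z-u(x)\|_{L^4}^2\le\tau^2p\quad(r<1/2).$$
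*Moreover, $|E[\hat\chi|x]-\chi(\mu_x)|\lesssim\lambda^3$.*

*Proof.* Let $X_1,\dots,X_k$ be independent vectors with $\|EX_j\|\le b$ and $\|X_j-EX_j\|_{L^4}\le s$. Expanding the product gives
$$\Big\|\bigotimes_jX_j-\bigotimes_jEX_j\Big\|_{L^4}\le(b+s)^k-b^k\le ks(b+s)^{k-1}.\tag{4.3}$$

Suppose $\gamma>0$. Consider $\hat s=\langle\hat m,\hat m'\rangle$, with fresh map $G$ and $m=E[\hat m|x,G]$. Then $E\hat s=E\|m\|^2\in[0,4]$, and Lemma 1 gives
$$\big\|\hat s-\|m\|^2\big\|_{L^4}\le\sigma(2+\sigma\sqrt{q'})+2\sigma\lesssim\sigma.$$
By (4.2), $\|m\|^2$ is within $O(e^{-cq'})$ of $\|GP\mu_x\|^2$ in $L^4$. The latter has mean $\|P\mu_x\|^2$ and $L^4$ deviation $O(q'^{-1/2})$. Since $q'\gtrsim\lambda^{-\vartheta}$, we obtain
$$\|\hat s-E\hat s\|_{L^4}\lesssim\sigma,\qquad\big|E\hat s-\|\mu_x\|^2\big|\lesssim\lambda^3.$$
Now (4.3) yields $\|\hat\chi-E\hat\chi\|_{L^4}\lesssim\sigma$. The Taylor remainder of the exponential is at most $(2\gamma)^{\ell+1}/(\ell+1)!$. This is $O(\lambda^3)$ because $\ell\ge\log n$ and $\lambda\ge n^{-1/(2r+\beta)}$. The last assertion follows. Also $\|EW\|^2\le\sum_k4^ka_k$, so $\|u(x)\|\lesssim1$.

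With $m_j=E\hat m_j$, the covariance of $\hat m_1\otimes\cdots\otimes\hat m_k$ is
$$\Gamma_k=\bigotimes_{j\le k}\big(m_jm_j^T+\mathrm{Cov}\,\hat m_j\big)-\bigotimes_{j\le k}m_jm_j^T.$$
Its norm is at most $ks(4+s)^{k-1}$, where $s=\sigma^2$ for the operator norm and $s=\sigma^2\sqrt q$ for the Hilbert–Schmidt norm. By the Cauchy–Schwarz inequality and independence,
$$\mathrm{Cov}\,W\preceq\bigoplus_{k\ge1}2^ka_k\Gamma_k,\qquad\Gamma(x)=E[\hat\chi^2]\,\mathrm{Cov}\,W+\mathrm{Var}(\hat\chi)\,EW\,EW^T.$$
For the $L^4$ bound, apply (4.3) to each block of $W$ with $b=2$ and $s=\sigma\sqrt q$.

It remains to sum over $k$. We have
$$\sigma^2\lesssim1/\widetilde d,\qquad\sigma^2\sqrt q\lesssim\sqrt p/\widetilde d,\qquad\sigma^2q\lesssim p/\widetilde d.$$
For the set kernel only $k=1$ occurs, and the bounds follow at once. For the other kernels, (4.1) shows that each required $s$ is bounded. The factorial decay of $a_k$ then makes each sum $O(s)$. ∎

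### 4.2 Approximation by the private features

Let $\mathcal F=\bigoplus_kH^{\otimes k}$ and $\phi(x)=\chi(\mu_x)\bigoplus_k\sqrt{a_k}\mu_x^{\otimes k}$. Define $\Phi:\mathcal F\to L^2_{\rho_X}$ by $\Phi v=\langle v,\phi(\cdot)\rangle$, so that $L_K=\Phi\Phi^*$.

Put $\mathcal F_0=\bigoplus_{k\le\ell}(PH)^{\otimes k}$. Let $S:\mathcal F\to\mathcal E\oplus\mathcal F_0^\perp$ act as $G_1\otimes\cdots\otimes G_k$ on the $k$th block of $\mathcal F_0$, and as the identity on $\mathcal F_0^\perp$. Finally, let $Uw=\langle w,u(\cdot)\rangle$, extended by zero on $\mathcal F_0^\perp$, and set
$$T=UU^*,\qquad\Delta=S^*S-I.$$

**Lemma 2.** *We have $E\|U-\Phi S^*\|_{HS}^2\lesssim\lambda^6$ and $E\Delta=0$. For $2\le s\le q/\ell^2$ and an absolute constant $C$,*
$$\|\langle v,\Delta v'\rangle\|_{L^s}\le C\ell\sqrt{s/q}\,\|v\|\|v'\|\qquad(v,v'\in\mathcal F).\tag{4.4}$$

*Proof.* The squared Hilbert–Schmidt norm equals $\int\|u(x)-S\phi(x)\|^2d\rho_X$. There are three contributions.

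- The component of $\phi(x)$ in $\mathcal F_0^\perp$ has squared norm at most $\lambda^6\sum_kka_k+\sum_{k>\ell}a_k\lesssim\lambda^6$.
- Replacing $E\hat\chi$ by $\chi(\mu_x)$ costs $O(\lambda^3)$ in norm.
- By (4.2) and telescoping, replacing each $m_j$ by $G_jP\mu_x$ in the $k$th tensor costs $O(k2^ke^{-cq})$ in $L^2$. Here $q\ge\lambda^{-\beta}$.

This proves the first claim.

Apply $G_1,\dots,G_\ell$ to a unit vector $v$ one after another. At step $j$, expand the current vector in an orthonormal basis of the other tensor slots. Conditionally on the earlier steps, the squared norm is multiplied by a convex combination of $1$ and of variables with law $\chi_q^2/q$. This factor has mean $1$ and lies within $C''\sqrt{s/q}$ of $1$ in $L^s$. Hence $E\|Sv\|^2=1$ and
$$\big\|\|Sv\|^2-1\big\|_{L^s}\le\big(1+C''\sqrt{s/q}\big)^\ell-1.$$
Polarization gives (4.4). ∎

**Proposition 2.** *If $C_2$ is large enough, there is an event $\Omega$, determined by $\mathbf G$, with $\mathrm{Prob}(\Omega^c)\lesssim\lambda^2$, on which $L_K+\lambda\preceq2(T+\lambda)$. Moreover,*
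$$E\log\det(I+T/\lambda)\lesssim\lambda^{-\beta},\tag{4.5}$$
*and for $r\ge1/2$,*
$$E\big[\mathbf 1_\Omega\|\lambda(T+\lambda)^{-1}f_\rho\|_\rho^2\big]\lesssim\lambda^{2r}.\tag{4.6}$$

*Proof.* Let $J=(L_K+\lambda)^{-1/2}\Phi$ and $N=\lceil\mathcal C_0\lambda^{-\beta}\rceil+1$. Then $\|J\|\le1$ and $\|J\|_{HS}^2\le N$. Group the right singular vectors of $J$, in decreasing order, into blocks of size $N$ with projections $P_i$. Then
$$\sum_i\|JP_i\|^2\le1+\|J\|_{HS}^2/N\le2.$$

Each block has a $1/4$-net of its unit sphere with at most $9^N$ points. By (4.4) with $s=N$, the $L^N$ norm of $\|P_i\Delta P_j\|$ is therefore at most $162\,C\ell\sqrt{N/q}$. Also,
$$\|J\Delta J^*\|^2\le\sum_{i,j}\|JP_i\|^2\|JP_j\|^2\|P_i\Delta P_j\|^2.$$
By Minkowski's inequality, the $L^N$ norm of $\|J\Delta J^*\|$ is at most $1/8$ for large $C_2$.

Let
$$\Omega=\big\{\|J\Delta J^*\|\le1/4,\ \|U-\Phi S^*\|_{HS}\le\lambda^2\big\}.$$
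Markov's inequality gives $\mathrm{Prob}(\Omega^c)\le2^{-N}+O(\lambda^2)\lesssim\lambda^2$. Since $\|U\|\lesssim1$, on $\Omega$ we have
$$\|T-L_K-\Phi\Delta\Phi^*\|\lesssim\lambda^2.\tag{4.7}$$
For small $\lambda$ this implies $L_K+\lambda\preceq2(T+\lambda)$.

By Lemma 2, $ET\preceq2L_K+T'$ for a positive operator $T'$ with $\mathrm{Tr}\,T'\lesssim\lambda^6$. Concavity of the log-determinant gives (4.5), because
$$\log\det(I+L_K/\lambda)=\int_\lambda^\infty\mathcal N(t)\frac{dt}t\le\mathcal C_0\lambda^{-\beta}/\beta.$$

For $r\ge1/2$, put $h=(L_K+\lambda)^{-1}f_\rho$. Then $\|h\|_\rho\le R\lambda^{r-1}$, $\|\Phi^*h\|\lesssim1$, and
$$\lambda(T+\lambda)^{-1}f_\rho=\lambda h+\lambda(T+\lambda)^{-1}(L_K-T)h.$$
On $\Omega$, (4.7) bounds its squared norm by $O(\lambda^{2r}+\lambda\|J\Delta\Phi^*h\|^2)$. Applying (4.4) with $s=2$ to each coordinate gives
$$E\|J\Delta\Phi^*h\|^2\lesssim\ell^2\|J\|_{HS}^2/q\lesssim\lambda^{2r-1}.$$
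This proves (4.6). ∎

Both estimators below are bounded by $M$, so $\Omega^c$ contributes $O(\lambda^2)$ to their squared error. We therefore condition on $\mathbf G\in\Omega$. Write
$$\Sigma=E[u(x)u(x)^T],\qquad\bar\Gamma=E\Gamma(x),\qquad e_i=y_i-\langle w_i,Z_i'\rangle,$$
and let $\pi_M$ denote clipping to $[-M,M]$. The operators $\Sigma$ and $T$ have the same nonzero eigenvalues.

### 4.3 Error bounds when $r\in[1/2,1]$

In (1.1) take $\lambda_2=0$, $\omega_i=1$ and $B=\infty$. Thus $w_{i+1}=w_i+e_iZ_i/\lambda_1$. The estimator is $\hat f=\pi_M(U\bar w)$, where $\bar w=n^{-1}\sum_{i\le n}w_i$.

*Proof of Theorem 1 for $r\ge1/2$.* Since $2r+\beta\ge1$, we have $\lambda_1\ge C_1$. Hence $Q=I-\Sigma/\lambda_1$ satisfies $0\preceq Q\preceq I$ for large $C_1$. By conditional independence,
$$w_{i+1}=Qw_i+\lambda_1^{-1}(U^*f_\rho+\zeta_i),$$
where the $\zeta_i$ are martingale differences.

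For $k\le n$ and $0\le t\le\lambda_1$, put $\varphi_k(t)=\lambda_1^{-1}\sum_{s=0}^{k-1}(1-t/\lambda_1)^s$. Then $0\le\varphi_k(t)\le2/(t+\lambda)$ and $Ew_i=U^*\varphi_{i-1}(T)f_\rho$. Consequently
$$\|Ew_i\|^2\le4\langle f_\rho,(T+\lambda)^{-1}f_\rho\rangle\le8\langle f_\rho,(L_K+\lambda)^{-1}f_\rho\rangle\lesssim1.$$

Let $V=\max_{i\le n}\operatorname{ess\,sup}E[e_i^2|x_i]$, which is finite. Given $x_i$, the vector $Z_i$ is independent of $e_i$. Hence $E\zeta_i\zeta_i^T\preceq V(\Sigma+\bar\Gamma)$ and $\mathrm{Cov}\,w_i\preceq V(\Theta_1+\Theta_2)$, where
$$\Theta_1=\lambda_1^{-2}\sum_{s<n}Q^s\Sigma Q^s,\qquad\Theta_2=\lambda_1^{-2}\sum_{s<n}Q^s\bar\Gamma Q^s.$$
By Proposition 1,
$$\|\Theta_1\|\le\frac1{n\lambda},\qquad\mathrm{Tr}\,\Theta_1\lesssim\frac1{n\lambda^2},\qquad\|\Theta_2\|\le\frac{\tau^2}{n\lambda^2},\qquad\|\Theta_2\|_{HS}\le\frac{\tau^2\sqrt p}{n\lambda^2}.$$
Insert these bounds into
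$$E[\langle w_i,Z_i'\rangle^2|x_i]=\mathrm{Tr}\big[\big(u(x_i)u(x_i)^T+\Gamma(x_i)\big)\,Ew_iw_i^T\big].$$
This gives
$$V\lesssim1+V\Big(\frac1{n\lambda}+\frac{\tau^2+\tau^4p}{n\lambda^2}\Big)\lesssim1+V\Big(\frac1{n\lambda}+\frac1{n\widetilde d\lambda^{2r+\beta+1}}\Big)\le1+\frac{2V}{C_1}.$$
Fix $C_1$ large enough to absorb the last term. Then $V\lesssim1$.

The bias and the fluctuation of $\bar w$ are
$$f_\rho-UE\bar w=\lambda\varphi_n(T)f_\rho,\qquad\bar w-E\bar w=\frac1n\sum_{j<n}\varphi_{n-j}(\Sigma)\zeta_j.$$
Therefore
$$E\|U\bar w-f_\rho\|_\rho^2\le4\|\lambda(T+\lambda)^{-1}f_\rho\|_\rho^2+\frac{4V}n\Big(1+\frac{\tau^2}\lambda\Big)\mathrm{Tr}[T(T+\lambda)^{-1}].$$
The trace is at most $\log\det(I+T/\lambda)$. Clipping does not increase the error. Averaging over $\mathbf G$ with Proposition 2, we obtain
$$E\|\hat f-f_\rho\|_\rho^2\lesssim\lambda^{2r}+\frac1{n\lambda^\beta}+\frac1{n\widetilde d\lambda^{\beta+1}}\lesssim\lambda^{2r}.\qquad∎$$

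### 4.4 Error bounds when $r\in(0,1/2)$

Put $\kappa=\max\{16,\tau^2/\lambda\}$. In (1.1) take $\lambda_2=1/\kappa$ and $B^2=2R^2\lambda^{2r-1}$. Define the weights recursively by
$$A_1=\kappa n\lambda I,\qquad h_i=\langle Z_i'',A_i^{-1}Z_i''\rangle,\qquad\omega_i=\frac1{1+32\kappa h_i},\qquad A_{i+1}=A_i+\omega_iZ_i''Z_i''^T.$$
The estimator is $\hat f=n^{-1}\sum_{i\le n}\pi_M(Uw_i)$.

*Proof of Theorem 1 for $r<1/2$.* Here $p=\lambda^{-\beta}$. The three entries of $\Lambda$ give
$$\kappa p/n\lesssim\lambda^{2r},\qquad\kappa^2p/n\lesssim1.\tag{4.8}$$
In particular, we may assume $\kappa p/n\le1/300$. On $\Omega$, the vector $w_*=U^*(T+\lambda)^{-1}f_\rho$ satisfies
$$\|f_\rho-Uw_*\|_\rho^2+\lambda\|w_*\|^2=\lambda\langle f_\rho,(T+\lambda)^{-1}f_\rho\rangle\le2R^2\lambda^{2r}=\lambda B^2.\tag{4.9}$$

*One step of the recursion.* The point $w_{i+1}$ is the projection of $w_i+\kappa\omega_ie_iA_{i+1}^{-1}Z_i$ onto the ball of radius $B$, in the norm defined by $A_{i+1}$. This ball contains $w_*$. With $v_i=w_i-w_*$ and $D_i=\langle v_i,A_iv_i\rangle$, it follows that
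$$D_{i+1}-D_i\le\omega_i\langle v_i,Z_i''\rangle^2+2\kappa\omega_ie_i\langle v_i,Z_i\rangle+\kappa^2\omega_i^2e_i^2\langle Z_i,A_i^{-1}Z_i\rangle.\tag{4.10}$$

Let $E_i$ denote expectation given the earlier bags and $x_i$. Under $E_i$, the variables $Z_i''$, $e_i$ and $Z_i$ are independent, and $\omega_i$ is a function of $Z_i''$. Write $u=u(x_i)$ and
$$\delta_i=\langle w_i,u\rangle-f_\rho(x_i),\qquad b_i=f_\rho(x_i)-\langle w_*,u\rangle,\qquad\bar\omega_i=E_i\omega_i,\qquad\bar h=\langle u,A_i^{-1}u\rangle+\frac pn.$$
By Proposition 1, $Y=\|Z_i''-u\|^2/(\kappa n\lambda)$ has conditional $L^2$ norm at most $p/n$. Thus
$$E_i\langle Z_i,A_i^{-1}Z_i\rangle=E_ih_i\le\bar h\le2h_i+2Y+p/n.$$
Since $\kappa\omega_ih_i\le1/32$, the variable $\kappa\omega_i\bar h$ has conditional $L^2$ norm at most $c_0=1/16+1/100$. Jensen's inequality gives $1/\bar\omega_i\le1+32\kappa\bar h$. Hence
$$\kappa\bar h\,E_i\omega_i^2\le(c_0+32c_0^2)\bar\omega_i\le\bar\omega_i/4,\qquad\bar h\,E_i\omega_i^2\le2E_i[\omega_ih_i]+3p/n.\tag{4.11}$$

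We also have $\langle v_i,u\rangle=\delta_i+b_i$, $E_ie_i=-\delta_i$ and $E_ie_i^2\le\delta_i^2+M^2+\kappa\lambda B^2$. Using (4.11) for the third term, the conditional means of the three terms in (4.10) are at most
$$4\bar\omega_i(\delta_i^2+b_i^2)+8\kappa\lambda B^2,\qquad\kappa\bar\omega_i(b_i^2-\delta_i^2),$$
and
$$\frac\kappa4\bar\omega_i\delta_i^2+\kappa^2(M^2+\kappa\lambda B^2)\Big(2E_i[\omega_ih_i]+\frac{3p}n\Big).$$
As $\kappa\ge16$, the total coefficient of $\bar\omega_i\delta_i^2$ is at most $-\kappa/2$.

*Summation.* Sum over $i$, using $D_1\le\kappa n\lambda B^2$, $D_{n+1}\ge0$ and (4.9). With $\mathcal L=E\sum_i\omega_ih_i$, we get
$$\frac1n\sum_iE[\bar\omega_i\delta_i^2]\lesssim\lambda^{2r}+(\kappa+\kappa^2\lambda^{2r})\frac{\mathcal L+p}n.\tag{4.12}$$
Since $\omega_ih_i\le1$ and $\det A_{i+1}=(1+\omega_ih_i)\det A_i$, concavity gives
$$\mathcal L\le2\log\det\Big(I+\frac{\Sigma+\bar\Gamma}{\kappa\lambda}\Big)\le2\log\det(I+T/\lambda)+2p.$$

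*Removing the weights.* Clipping gives
$$\big(\pi_M\langle w_i,u\rangle-f_\rho(x_i)\big)^2\le\bar\omega_i\delta_i^2+4M^2(1-\bar\omega_i),$$
and $1-\omega_i=32\kappa\omega_ih_i$. Since $x_i$ is independent of $w_i$, convexity shows that the right side of (4.12) also bounds $E\|\hat f-f_\rho\|_\rho^2$. Averaging over $\mathbf G$ with (4.5), and then using (4.8), gives $O(\lambda^{2r})$. ∎

## 5 Lower bounds for private distributed learning

This section proves Theorems 2 and 4. Write $\bar d=d\varepsilon^2$.

### 5.1 Two families of meta distributions

For a scale $\lambda\in(0,1]$ chosen below, let
$$N=\lceil4\lambda^{-\beta}\rceil,\qquad a=\sqrt{\lambda N}/10,\qquad\eta=c_1\lambda^r,$$
where $c_1$ is a small constant. Then $N\ge4$ and $\lambda N\le5$. Let $\widetilde X$ be the closed unit ball of $\mathbb R\times\mathbb R^N$, with the linear kernel.

For $\|z\|=\sqrt N$ and $g\sim N(0,I_N)$, symmetry gives
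$$E\frac{az+g}{\|az+g\|}=\varsigma z,\qquad\varsigma=\int_0^aE\frac{\|g^\perp\|^2}{\|sz+g\|^3}\,ds.$$
Here $g^\perp$ is the part of $g$ orthogonal to $z$, and the formula for $\varsigma$ follows by differentiating in $a$. The integrand is at most $E\|g^\perp\|^{-1}\le(N-3)^{-1/2}\le2/\sqrt N$. It is at least $c/\sqrt N$, because $\|g^\perp\|\asymp\|g\|\asymp\sqrt N$ with probability bounded below. Thus
$$c\sqrt\lambda\le\varsigma\le\sqrt\lambda/5.$$

For $|z_0|\le2\sqrt N$, we have $\varsigma|z_0|<0.9$. Let $x(z_0,z)$ be the law of a sample that is, with equal probabilities, of one of two types:

- a *sign sample* $(b,0)$, where $b=\pm1$ has mean $\varsigma z_0$;
- a *spherical sample* $(0,(az+g)/\|az+g\|)$.

Its embedding is $\mu=\frac\varsigma2(z_0,z)$, so $\|\mu\|^2\le\lambda N$.

Both families are indexed by a unit vector $\theta\in\mathbb R^N$. In both, $z$ is uniform on the sphere of radius $\sqrt N$, $t=\langle\theta,z\rangle$, and $y\in\{\pm M\}$.

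**Family A.** Take $\lambda=\max\{n^{-1/(2r+\beta)},(n\bar d)^{-1/(2r+\beta+1)}\}$. If $|\eta t|\le M/4$, set $x=x(0,z)$ and $E[y|x]=\eta t$. Otherwise set $x=\delta_0$ and $E[y|x]=0$.

**Family B**, used for $r<1/2$. Take $\lambda=c_2(n\bar d^2)^{-1/(2+\beta)}$, with $c_2$ small. Let $v$ be uniform on $[-2,2]$ and independent of $z$. Set $x=x(v-t,z)$ and $E[y|x]=\eta\chi(\mu_x)v$.

In Family B the labels say almost nothing about $\theta$. To recover $v=z_0+\langle\theta,z\rangle$, one must learn the covariance between $z_0$ and $z$.

**Lemma 3.** *For small $c_1$, both families lie in $\mathcal P$.*

*Proof.* The degree-$k$ part of $L_K$ has rank at most $(N+1)^k$ and trace at most $a_k(\lambda N)^k$. The effective dimension is subadditive over positive operators. Since $(N+1)\lambda^\beta\le6$, for every $s>0$ we have
$$\mathcal N(s)\le\sum_k(N+1)^{k(1-\beta)}\Big(\frac{a_k(\lambda N)^k}s\Big)^\beta\le s^{-\beta}\sum_k6^ka_k^\beta.$$

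In Family A, $\chi$ is constant on the embeddings of the measures $x(0,z)$. So $f_\rho$ is a multiple of $\chi(\mu)\langle(0,\theta),\mu\rangle$. In Family B it is a multiple of $\chi(\mu)\langle(1,\theta),\mu\rangle$. In both cases the multiple is $O(\eta/\varsigma)$. As $a_1>0$, this gives
$$\|L_K^{-1/2}f_\rho\|_\rho\lesssim\eta/\sqrt\lambda,\qquad\|f_\rho\|_\rho\le2\eta.$$
For $r\le1/2$, Hölder's inequality in the eigenbasis yields $\|L_K^{-r}f_\rho\|_\rho\lesssim\eta\lambda^{-r}=c_1$.

For $r>1/2$, we have $\eta\sqrt N\le\sqrt5c_1\le M/4$, so the case $x=\delta_0$ never occurs. The kernel is then rotation invariant on the sphere, and linear functions of $z$ are eigenfunctions of $L_K$. Their eigenvalue is at least the contribution of degree one, which is $a_1\chi^2\varsigma^2/4\gtrsim\lambda$. Again $\|L_K^{-r}f_\rho\|_\rho\lesssim c_1$. ∎

### 5.2 Information in an interactive transcript

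We first simplify the experiment in three ways.

*An auxiliary model for Family A.* For the training data only, take $x=x(0,z)$ always and $E[y|z]=F(\eta t)$. Here $F$ is smooth, equals the identity on $[-M/4,M/4]$, and satisfies $|F|\le M/2$ and $|F'|\le1$. The total variation distance to the true training data is at most
$$n\,\mathrm{Prob}(|\eta t|>M/4)\le2n\exp\big(-M^2n^{r/2}/(32c_1^2)\big).\tag{5.1}$$
We used $\mathrm{Prob}(|t|>s)\le2e^{-s^2/2}$ and $\lambda\le n^{-1/4}$, which follows from $\bar d\ge1$. The right side tends to zero with $c_1$, uniformly in $n$.

*Randomized response for sign samples.* For a sign sample, the factor in (2.3) can be written $\psi_0+\psi_1b$, with $|\psi_1|\le\psi_0\tanh\varepsilon$. Let $b'=\pm1$ have conditional mean $b\tanh\varepsilon$. Replace the factor by $\psi_0+\psi_1b'/\tanh\varepsilon$, which is nonnegative.

The total mass of (2.3) is affine in each sign and equals one on all sign vectors, so it is identically one. The modified expression is therefore a probability law. Averaging it over the $b'$ recovers (2.3). We may thus regard the transcript as generated from the bits $b'$.

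*Side information.* Reveal to the learner the variable $O_i$ consisting of $y_i$, the types of the samples in bag $i$, their bits $b'$ and, in Family B, $v_i$. Its density given $z_i$ has the form $\varpi(O_i|t_i)$. Let $\mathcal J$ be the supremum over $t$ of its Fisher information about $t$. A sign with mean $m(t)$ has information $m'(t)^2/(1-m(t)^2)$, so
$$\mathcal J\lesssim\eta^2\quad\text{(Family A)},\qquad\mathcal J\lesssim d\varepsilon^2\varsigma^2+\eta^2\varsigma^2\lesssim\bar d\lambda\quad\text{(Family B)}.\tag{5.2}$$
For the label in Family B we used $|\partial_t\chi(\mu_x)|\le\gamma\varsigma^2|z_0|/4\lesssim\varsigma$.

**Proposition 3.** *Let $p_\theta$ be the density of $(O_1,\dots,O_n,\Pi)$. With $\nabla$ the gradient on the unit sphere,*
$$E_\theta\|\nabla\log p_\theta\|^2\lesssim n\mathcal JN\min\{1,\bar d\lambda\}.$$

*Proof.* We use one observation twice. Suppose $\prod_jF_j(\theta_j)$ is a probability density for every choice of the separate parameters $\theta_j$. Differentiating its total mass in two of the parameters shows that the scores $\nabla\log F_j$ are pairwise orthogonal. All derivatives below are bounded, so differentiation under the integral is allowed.

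For a spherical sample, let $\bar\psi_{i,s}(z)$ be the mean of its factor in (2.3) over $g$. This is defined for all $z\in\mathbb R^N$. Let $\Psi_i(z)$ be the product of these means over the spherical samples of bag $i$. Gaussian differentiation gives
$$\nabla_z\bar\psi_{i,s}=aE[(\psi_{i,s}-1)g],$$
which has norm at most $a(e^\varepsilon-1)$. Also $\bar\psi_{i,s}\ge e^{-1}$. Apply the observation conditionally on all $(z_j,O_j)$, giving each spherical sample its own parameter $z$. This yields
$$E\big[\|\nabla_z\log\Psi_i(z_i)\|^2\,\big|\,(z_j,O_j)_{j\le n}\big]\lesssim da^2\varepsilon^2\le\bar d\lambda N.\tag{5.3}$$

Absorb the factors of the sign samples into the dominating measure. Then
$$p_\theta=\prod_iF_i(\theta),\qquad F_i(\theta)=\int\varpi(O_i|\langle\theta,z\rangle)\,\Psi_i(z)\,dz,$$
where $dz$ is the uniform probability measure. The integrand is proportional to the posterior density of $z_i$. Giving each bag its own $\theta$, the observation shows that
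$$E\|\nabla\log p_\theta\|^2=\sum_iE\|\nabla\log F_i\|^2.$$

Let $z^\perp=z-t\theta$ and $s_i=\partial_t\log\varpi(O_i|t_i)$. Differentiation gives
$$\nabla\log F_i=E[s_iz_i^\perp\,|\,O_1,\dots,O_n,\Pi].\tag{5.4}$$
Hence $E\|\nabla\log F_i\|^2\le\mathcal JN$.

For the second bound, fix $t$. Then $z^\perp$ is uniform on a sphere of dimension $N-2$ and radius $\sqrt{N-t^2}$. Integration by parts on this sphere gives
$$\int z^\perp\Psi_i=\frac{N-t^2}{N-2}\int\nabla_{\mathrm{tan}}\Psi_i,$$
where $\nabla_{\mathrm{tan}}$ is the tangential gradient. The functions $\varpi$ and $\partial_t\varpi$ are constant on this sphere. Since $N/(N-2)\le2$, (5.4) implies
$$\|\nabla\log F_i\|\le2E\big[|s_i|\,\|\nabla_z\log\Psi_i(z_i)\|\,\big|\,O_1,\dots,O_n,\Pi\big].$$
The variable $s_i$ is a function of $(z_i,O_i)$. Jensen's inequality and (5.3) therefore give $E\|\nabla\log F_i\|^2\lesssim\mathcal J\bar d\lambda N$. ∎

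### 5.3 Proofs of Theorems 2 and 4

*Proof of Theorem 2.* Let $\theta$ be uniform on the unit sphere. Let $z$, and $v$ in Family B, generate an independent test input. Reflect $\theta$ in the hyperplane orthogonal to $z$:
$$\theta'=\theta-2tz/N.$$
Given $z$, this preserves the law of $\theta$ and changes $t$ into $-t$.

Write $z/\sqrt N=-\theta\sin\alpha+w\cos\alpha$, with $|\alpha|\le\pi/2$ and $w$ a unit vector orthogonal to $\theta$. Then $(\theta,w)$ is uniform on the unit tangent bundle and independent of $\alpha$. Moreover,
$$\theta'=\theta\cos2\alpha+w\sin2\alpha,\qquad E(2\alpha)^2\le\pi^2E\sin^2\alpha=\pi^2/N.$$
The geodesic flow preserves the uniform law of $(\theta,w)$. Integrating along the geodesic from $\theta$ to $\theta'$ gives, for every smooth $h$,
$$E\big(h(\theta)-h(\theta')\big)^2\le\frac{\pi^2}{N(N-1)}E\|\nabla h(\theta)\|^2.$$
Apply this to $h=\sqrt{p_\theta}$ and use Proposition 3:
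$$E\int\big(\sqrt{p_\theta}-\sqrt{p_{\theta'}}\big)^2\lesssim\frac{n\mathcal J\min\{1,\bar d\lambda\}}N.$$

By (5.2), the right side is $O(c_1^2\min\{n\lambda^{2r+\beta},n\bar d\lambda^{2r+\beta+1}\})=O(c_1^2)$ in Family A. In Family B it is $O(n\bar d^2\lambda^{2+\beta})=O(c_2^{2+\beta})$. Let $P_\theta$ be the true law of the labels and the transcript. Together with (5.1), these estimates show that
$$\bar\delta=E\,\mathrm{TV}(P_\theta,P_{\theta'})$$
is as small as we wish when $c_1$ and $c_2$ are small.

We now pair the test configurations.

- In Family A, use $(\theta,z)\mapsto(\theta',z)$ on the event $\{1/2\le|t|\le1\}$.
- In Family B, use $(\theta,z,v)\mapsto(\theta',z,v-2t)$ on the event $\{1/2\le|t|\le1,\ |v-t|\le1\}$.

Each map is a measure-preserving involution of its event. Each event has probability at least an absolute constant $c_3>0$, because the density of $t$ is bounded below on $[-1,1]$ uniformly in $N\ge4$. For $c_1\le M/4$, each map leaves the test input $x$ unchanged and changes the value of the regression function by at least $\eta e^{-\gamma/2}$.

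The expected absolute errors at two paired configurations therefore add up to at least $\eta e^{-\gamma/2}(1-\mathrm{TV}(P_\theta,P_{\theta'}))$. Averaging gives
$$2\sup_{\rho\in\mathcal P}E\|\hat f-f_\rho\|_\rho\ge2E|\hat f(x)-f_\rho(x)|\ge\eta e^{-\gamma/2}(c_3-\bar\delta)\gtrsim\lambda^r.$$
Family A yields the first two entries of $\Lambda(n,\bar d)$. Family B yields the third when $r<1/2$. When $r\ge1/2$, the third entry is at most the second, since $\bar d\ge1$. ∎

*Proof of Theorem 4.* Let $\widetilde X=\{1,2\}\times\{0,1\}^k$ and $\widetilde K(\xi,\xi')=\mathbf 1\{\xi=\xi'\}$. For $a,b\in\{0,1\}^k$, put
$$x_{a,b}=\tfrac12\big(\delta_{(1,a)}+\delta_{(2,b)}\big).$$
Distinct embeddings of these measures are at distance at least $1/\sqrt2$. By McShane's extension theorem and clipping, there is a $3$-Lipschitz function $h:H\to[-1,1]$ with $h(\mu_{x_{a,b}})=(-1)^{a\cdot b}$. The kernel $K(\mu,\mu')=h(\mu)h(\mu')$ has the stated properties.

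Under $\rho_\pm$, let $(a,b)$ be uniform, $x=x_{a,b}$ and $y=\pm(-1)^{a\cdot b}$. Then $L_K$ has rank one and $L_Kh=h$. So both distributions lie in $\mathcal P$, and $\|f_{\rho_+}-f_{\rho_-}\|_\rho=2$.

Reveal the first coordinate of every sample. As reference measure take uniform labels, uniform first coordinates, and $\nu$ for the transcript. By (2.3), the observations have densities
$$\prod_{i=1}^nE_{a,b}\big[(1\pm y_i(-1)^{a\cdot b})F_i(a)F_i'(b)\big],\qquad0\le F_i,F_i'\le e^{d\varepsilon}.$$
The matrix $2^{-k/2}((-1)^{a\cdot b})_{a,b}$ is orthogonal, so
$$\big|E_{a,b}[(-1)^{a\cdot b}F_i(a)F_i'(b)]\big|\le2^{-k/2}e^{2d\varepsilon}.$$
As $k\to\infty$, the difference of the two densities tends to zero uniformly over observations and protocols. Choose $k$ so that the total variation distance is at most $1/2$. The two risks then add up to at least $1$. ∎

## 6 Conclusion

For the set kernel, the minimax rate of distribution regression with locally private second-stage samples has three regimes, one of which is specific to the hard learning scenario. One round with one bit per sample attains it, so further interaction or communication cannot improve the rate. For all kernels of the form (2.2), the one-stage rate is recovered at $d\varepsilon^2\asymp n^{1/(2r+\beta)}$, up to a factor $\log^3n$ for non-polynomial kernels.

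Two questions remain open. For nonlinear kernels, Theorems 1 and 2 match, up to logarithms, when $\widetilde d\ge\Lambda(n,\widetilde d)^{-\vartheta}$, and we have not determined the rate for smaller bags. Our parameters also depend on $r$ and $\beta$, and we have not studied adaptation to them.
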